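\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Benchmark Size for Data-Driven Algorithm Design:\\
The Minimax Regret of Smoothed Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data-driven algorithm design, a parameterized algorithm is tuned on a stream
of problem instances, and often the only feedback is the performance of the
parameters that were tried. For this bandit problem, the dispersion framework
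of Balcan, Dick, and Vitercik gives regret $\tilde O(T^{(d+1)/(d+2)})$ with $d$
parameters. That rate is optimal over all dispersed sequences, but it does not
say how hard a given algorithm family is to tune.

We answer this question, up to logarithmic factors, for every family of finite
pseudo-dimension. Let $s(\epsilon)$ be the number of weighted instances needed
in a \emph{benchmark} that reproduces the average performance of every
algorithm in the family to within $\epsilon$. Against smoothed adversaries
whose densities have bounded second moment, the minimax bandit regret is
$\tilde\Theta\bigl(\sqrt{T\cdot s(1/\sqrt T)}\bigr)$. Thus the effective number
of arms is the size of the best benchmark, and regret exponents are discrepancy
exponents. For binary utilities the regret is either $O(\sqrt T)$ or
$\Omega(T^{3/4})$.

We then show that the exponent is controlled by the individual comparisons an
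algorithm makes. If each is a polynomial inequality in $k$ real features of the
instance, or in $k$ real features of the parameters, the regret is
$\tilde O(T^{(2k+1)/(2k+2)})$ for any fixed number of parameters. This is tight
for every $k$. For example, greedy heuristics with any fixed number of
parameters can be tuned from their objective values alone, with regret
$\tilde O(T^{9/10})$ for knapsack and $\tilde O(T^{3/4})$ for maximum weight
independent set.
\end{abstract}

\section{Introduction}

Most algorithms used in practice have parameters, and the best setting depends
on the instances that an application produces. Gupta and
Roughgarden~\cite{GR} formulated the choice of parameters as a learning
problem. They also showed that its online version is impossible in the worst
case, because performance is a discontinuous function of the parameters.
Balcan, Dick, and Vitercik~\cite{BDV} showed that a little randomness in the
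instances \emph{disperses} the discontinuities and restores learnability. When
the learner sees each instance in full, the picture is now simple: against a
smoothed adversary, every family of finite pseudo-dimension has regret
$\tilde O(\sqrt T)$~\cite{HRS,BDGR}.

Much less is known under bandit feedback, where the learner sees one number per
round. The general method is to discretize the $d$ parameters and treat the
grid points as unrelated arms. Under dispersion this gives regret
$\tilde O(T^{(d+1)/(d+2)})$~\cite{BDV}, which matches the lower bound for
Lipschitz functions~\cite{KSU}. But the learner faces a specific algorithm
family, whose code it knows, and not an arbitrary Lipschitz function. Which
property of the family determines the regret?

We show that it is the size of the smallest benchmark. A benchmark is a small
weighted set of instances on which every algorithm in the family has nearly the
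same average performance as on the whole population. Smoothed bandit
optimization over $T$ rounds is as hard as a multi-armed bandit problem with
one arm for each instance in a benchmark of accuracy $1/\sqrt T$. A random
sample of that accuracy has about $T$ instances, which corresponds to linear
regret. The savings in regret therefore measure how much a carefully chosen
benchmark improves on a random one. This improvement is the subject of
discrepancy theory, and it can have little to do with the number of parameters.

\subsection{Our contributions}\label{sec:contrib}

Let $\Pi$ be a set of instances, let $\cC$ be a set of parameters, and let
$u:\Pi\times\cC\to[-1,1]$ be a utility function. We write
$u_\rho=u(\cdot,\rho)$. A distribution on $\Pi$ is \emph{$\kappa$-smooth} with
respect to a reference distribution $\mu$ if it has a density $p$ with
$\int p^2\,d\mu\le\kappa$. It is \emph{$\kappa$-bounded} if $p\le\kappa$, which
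is the usual assumption in smoothed analysis. Every $\kappa$-bounded
distribution is $\kappa$-smooth. In this introduction the family is fixed, and
tildes hide factors polylogarithmic in $\kappa T$.

\paragraph{A characterization of regret}
Let $s(\epsilon)$ be the benchmark size of $u$ (Definition~\ref{def:bench}).
For every known $\mu$, we achieve regret
$\tilde O\bigl(\sqrt{T\,s(1/\sqrt{\kappa T})}\bigr)$ against adaptive
$\kappa$-smooth adversaries. For constant $\kappa\ge2$ and the worst $\mu$, we
prove a matching lower bound for \emph{every} family of finite pseudo-dimension
(Theorem~\ref{thm:main}). In particular,
\[
s(\epsilon)=\epsilon^{-a+o(1)}
\quad\Longrightarrow\quad
\text{the minimax regret is } T^{1/2+a/4+o(1)}.
\]
We also determine the regret for each individual $\mu$, in terms of a spectral
quantity (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For binary utilities,
no exponent lies strictly between $1/2$ and $3/4$ (Corollary~\ref{cor:gap}).

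\paragraph{Algorithms built from simple tests}
An algorithm's behavior is typically determined by many tests, each of which
involves only a few numbers. We show that if every test has \emph{order} $k$
(Definition~\ref{def:order}), then the regret is
\[
\tilde O\Bigl(T\cdot(\kappa^k/T)^{1/(2k+2)}\Bigr).
\]
The numbers of tests and parameters affect only the constant and the power of
the logarithm (Theorem~\ref{thm:tests}). A single halfspace test in $\R^k$
shows that the exponent is optimal (Theorem~\ref{thm:half}). For instance,
boxes and halfspaces in $\R^k$ both have VC dimension $\Theta(k)$, yet their
regret exponents are $3/4$ and $1-1/(2k+2)$.

\paragraph{Scope}
All our upper bounds hold for $\kappa$-bounded adversaries. In that model they
show that $\tilde O(\kappa^k)$ rounds suffice for small constant average
regret, and this is tight. However, the two-sided characterization is for
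$\kappa$-smooth adversaries, and we do not determine the exponent of $T$ for
$\kappa$-bounded ones. The two can differ: thresholds with bounded densities
admit regret $\tilde O(T^{2/3})$~\cite{CK,BDV}. Our results concern regret and
not running time. Like discretization, the algorithm keeps weights on a net of
parameters whose size is exponential in the dimension.

\subsection{Consequences for algorithm selection problems}

\paragraph{Greedy algorithms.}
Consider a greedy heuristic whose score is a linear combination of $d$
polynomial features of an item. If items have $\beta$ real attributes, we obtain
the regret exponent $1-1/(4\beta+2)$ for every $d$. For knapsack this is
$9/10$. For degree-weighted independent set heuristics we obtain $3/4$. The
bounds are polynomial in the number of items for fixed $d$. They require
smoothness only of the attributes of any $2d$ items, which for $d=1$ is a
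pairwise assumption like those in~\cite{BDV}.

\paragraph{Pricing problems.}
For posted prices with $m$ items and general valuations, the same theorem gives
the exponent $3/4$ for both revenue and welfare, provided that any $2m$ bundle
values are jointly smooth. Under a pairwise assumption, the exponent
in~\cite{BDV} is $(m+1)/(m+2)$.

\subsection{Related work}

Cohen-Addad and Kanade~\cite{CK} study piecewise constant functions of one
parameter, where the adversary picks the values freely but the discontinuities
are smoothed. Balcan et al.~\cite{BDV} handle many parameters through
dispersion. Balcan, Dick, and Pegden~\cite{BDP} obtain $\sqrt T$ rates from
semi-bandit feedback, which reveals the utility on a whole piece of the
parameter space. Our learner observes a single value.

\paragraph{Smoothed online learning}
Smoothed adversaries for general classes are studied
in~\cite{RST,HRS,BDGR,BSR}. Block and Polyanskiy~\cite{BP} replace bounded
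density by bounded $f$-divergence, and our smoothness condition is the $\chi^2$
case. In these settings the learner sees each instance. For general feedback,
Foster et al.~\cite{FRSS} bound adversarial regret from both sides by a min-max
quantity, the decision-estimation coefficient, which must then be evaluated for
each problem.

\paragraph{Dimension-free bandit rates}
Castiglioni, Lunghi, and Marchesi~\cite{CLM1} obtain regret
$\tilde O(T^{3/4})$ in every dimension when the objective is a known Lipschitz
function times a multivariate distribution function. They obtain
$\tilde O(T^{2/3})$ for bilateral trade~\cite{CLM2}. Their instances are
i.i.d.\ and need not be smooth. We require smoothness, but allow adaptive
adversaries and arbitrary families.

\paragraph{Kernel bandits}
Once $\mu$ is fixed, our problem is an adversarial kernel bandit.
Iwazaki~\cite{Iwa} and Zhang et al.~\cite{ZQSJ} show that exponential weights
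with a regularized estimator has regret about $\sqrt{TD}$, where $D$ is an
effective dimension. Theorem~\ref{thm:upper} is their result adapted to our
setting, and we include a proof to track the dependence on $\kappa$.
Theorem~\ref{thm:lower} uses a perturbation familiar from linear
bandits~\cite{SLM}. The main new steps are to identify $D$ with the benchmark
size and to bound it for algorithms built from tests.

\paragraph{Discrepancy}
Benchmarks are also called coresets or weighted $\epsilon$-approximations.
Constructing them from low-discrepancy colorings is classical~\cite{MWW,Mat},
and spectral bounds on discrepancy and coreset size appear in~\cite{MNT,PT}.
Our proof of Theorem~\ref{thm:equiv} builds on these ideas and on the partial
coloring lemma of Lovett and Meka~\cite{LM}. The proof of
Theorem~\ref{thm:tests} combines chaining with the principle behind multilevel
range searching~\cite{Mat93}, in which intersecting ranges does not increase
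the exponent.

\section{Benchmark size and effective dimension}\label{sec:bench}

We assume throughout that the functions we integrate are measurable. Norms and
inner products of functions on $\Pi$ are taken in $L_2(\mu)$. The letters $c$
and $C$ denote positive constants that may change from line to line.

We say that $u$ has \emph{covering dimension} $V\ge1$ if, for all $\mu$ and all
$\delta\in(0,1]$, the set $\{u_\rho\}$ contains a $\delta$-net in $L_2(\mu)$ of
size at most $(3/\delta)^V$. One can take $V$ proportional to the
pseudo-dimension~\cite{Hau}.

\begin{defn}\label{def:bench}
Let $P$ be a finitely supported distribution on $\Pi$. An
\emph{$\epsilon$-benchmark} for $P$ is a distribution $Q$ on the support of $P$
such that $|\E_Pu_\rho-\E_Qu_\rho|\le\epsilon$ for all $\rho\in\cC$. The
\emph{benchmark size} $s(\epsilon)$ is the least $s$ such that every such $P$
has an $\epsilon$-benchmark with at most $s$ atoms.
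\end{defn}

Random sampling and Dudley's entropy bound give $s(\epsilon)=O(V/\epsilon^2)$.
We connect benchmarks to bandits through the spectrum of the utility function.
For a distribution $\nu$ on $\cC$, let
$S_\nu=\E_{\rho\sim\nu}[u_\rho\otimes u_\rho]$. This is a positive
semidefinite operator on $L_2(\mu)$ with trace at most one.

\begin{defn}
For $\tau>0$, the \emph{effective dimension} is
\[
D(\mu,\tau)=\sup_\nu\ \tr\bigl(S_\nu(S_\nu+I/\tau)^{-1}\bigr),
\qquad D(\tau)=\sup_\mu D(\mu,\tau),
\]
where $\nu$ ranges over finitely supported distributions.
\end{defn}

The trace depends on $\mu$ only through the Gram matrix of the functions in the
support of $\nu$. By Carath\'eodory's theorem, the Gram matrix of $j$ functions
under $\mu$ is also their Gram matrix under a distribution with at most $2j^2$
atoms. So finitely supported $\mu$ suffice in the definition of $D(\tau)$.

The next lemma collects standard facts. Its last part is the regularized form
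of the Kiefer--Wolfowitz theorem~\cite{KW}.

\begin{lem}\label{lem:width}
Fix $\mu$ and $\tau$, and let
$\ell_\nu(\rho)=\ip{u_\rho}{(S_\nu+I/\tau)^{-1}u_\rho}$.
\begin{enumerate}
\item If every $u_\rho$ is within distance $\delta$ of a subspace of dimension
$j$, then $D(\mu,\tau)\le j+\tau\delta^2$.
\item If $\nu$ is any distribution on $\cC_0\subseteq\cC$ and $\ell_\nu\le G$ on
$\cC_0$, then some subspace of dimension at most $2G$ is within distance
$\sqrt{2G/\tau}$ of $u_\rho$ for every $\rho\in\cC_0$.
\item Every finite $\cC_0\subseteq\cC$ carries a distribution $\nu$ with
$\ell_\nu\le D(\mu,\tau)$ on $\cC_0$.
\end{enumerate}
\end{lem}

\begin{proof}
An eigenvalue $\lambda$ of $S_\nu$ contributes $\tau\lambda/(1+\tau\lambda)$ to
the trace, and the trace equals $\E_\nu\ell_\nu$. In part 1, the $j$ largest
eigenvalues contribute at most one each, and the remaining eigenvalues sum to
at most $\delta^2$. In part 2, at most $2G$ eigenvalues are $1/\tau$ or larger.
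Take the span of their eigenvectors. On its orthogonal complement
$(S_\nu+I/\tau)^{-1}\succeq(\tau/2)I$, which bounds the distance. In part 3,
let $\nu$ maximize $\log\det(S_\nu+I/\tau)$ on the span of
$\{u_\rho:\rho\in\cC_0\}$. The derivative toward the point mass at $\rho$ is
$\ell_\nu(\rho)-\E_\nu\ell_\nu$, and it cannot be positive.
\end{proof}

The main result of this section is that the two definitions measure the same
thing.

\begin{thm}\label{thm:equiv}
Let $u$ have covering dimension $V$. For $\tau\ge3$ and
$\epsilon=1/\sqrt\tau$,
\[
D(\tau)\le C\,s(\epsilon)\log\tau
\qquad\text{and}\qquad
s(\epsilon)\le C\,(1+D(\tau))\,V\log(V\tau),
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}[Proof sketch]
If $D$ is large, then reweighting $\mu$ produces a set of average-utility
vectors with large volume. Each of these vectors is described approximately by
two benchmarks, so benchmarks cannot be small. If $D$ is small, the utilities
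lie near a low-dimensional subspace. A partial coloring then removes a constant
fraction of the instances, preserving the subspace exactly and the residuals
approximately. The full proof is in Appendix~\ref{app:bench}.
\end{proof}

\section{Online optimization}\label{sec:online}

The learner knows $u$ and $\mu$, and plays for $T\ge3$ rounds. In round $t$,
the adversary uses the past to choose a distribution over pairs
$(x_t,y_t)\in\Pi\times[-1,1]$ in which $x_t$ is $\kappa$-smooth. The utility of
$\rho$ is $y_tu(x_t,\rho)$, and $m_t(\rho)$ denotes its expectation given the
past. At the same time the learner chooses $\rho_t$. It then observes only a
number $o_t\in[-1,1]$, whose law is chosen by the adversary subject to
$\E[o_t\mid\text{past},\rho_t]=m_t(\rho_t)$. The regret is
\[
\sup_{\rho\in\cC}\ \E\sum_{t=1}^T\bigl(m_t(\rho)-m_t(\rho_t)\bigr).
\]
Let $\Reg_\kappa(\mu,T)$ be its minimax value, and let
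$\Reg_\kappa(T)=\sup_\mu\Reg_\kappa(\mu,T)$. When the pairs $(x_t,y_t)$ are
independent, uniform convergence shows that competing with the best parameter
in hindsight adds only $O(\sqrt{VT})$.

Ordinary algorithm selection is the case $y_t=1$ and $o_t=u(x_t,\rho_t)$, so
our upper bounds apply to it. The multiplier $y_t$ plays the role of the label
in smoothed classification~\cite{HRS} and of the freely chosen piece values
in~\cite{CK}. A lower bound for every family needs this freedom, since
otherwise one parameter could dominate all others. It also needs noisy
observations, since a real value could encode the entire instance. When $u$
takes values in $\{\pm1\}$, our lower bounds hold with the exact observation
$o_t=y_tu(x_t,\rho_t)$.

\begin{thm}\label{thm:main}
Let $u$ have covering dimension $V$. Then, with absolute constants and for every
$\kappa\ge1$,
\[
\Reg_\kappa(T)\le C\sqrt{TV\,s\bigl(1/\sqrt{\kappa T}\bigr)}\,\log(\kappa T)
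\qquad\text{and}\qquad
\Reg_2(T)+\sqrt T\ge c\sqrt{\frac{T\,s(1/\sqrt T)}{V\log(VT)}}.
\]
\end{thm}

This follows by substituting Theorem~\ref{thm:equiv} into the next two
theorems, which hold for each reference distribution separately.

\begin{thm}\label{thm:upper}
If $u$ has covering dimension $V$, then
$\Reg_\kappa(\mu,T)\le C\sqrt{T\,(1+D(\mu,\kappa T))\,V\log(\kappa T)}$.
\end{thm}

\begin{proof}[Proof sketch]
If $x_t$ has density $p_t$, then $m_t(\rho)=\ip{g_t}{u_\rho}$ for
$g_t(x)=p_t(x)\E[y_t\mid\text{past},x_t=x]$, and $\|g_t\|^2\le\kappa$. We run
exponential weights on a net, estimate $g_t$ by ridge regression from the
single observation, and add a bonus that covers the bias. The full proof is in
Appendix~\ref{app:online}.
\end{proof}

For the lower bounds we use the following adversaries. Given $g$ with
$\|g\|_1\le1/2$, let $P_g$ be the distribution on $\Pi\times\{\pm1\}$ with
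\[
P_g(dx,y)=\tfrac12\bigl(1-\|g\|_1+|g(x)|+y\,g(x)\bigr)\,\mu(dx).
\]
The density of $x$ is at most $1+\|g\|_\infty$, and its second moment is at most
$1+\|g\|^2$. The adversary draws i.i.d.\ pairs from $P_g$ and reports a random
sign with mean $y_tu(x_t,\rho_t)$. The expected utility is
$m(\rho)=\ip{g}{u_\rho}\in[-\frac12,\frac12]$. The KL divergence from a fair
sign to a sign with mean $m$ is $-\frac12\ln(1-m^2)\le m^2$. So if
$\mathbb P_g$ denotes the law of the learner's transcript, the chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_g)\le
\mathbb E_0\sum_{t=1}^T\ip{g}{u_{\rho_t}}^2 .
\end{equation}

\begin{thm}\label{thm:lower}
If $D(\mu,T)\ge80$, then $\Reg_2(\mu,T)\ge\frac1{36}\sqrt{T\,D(\mu,T)}$.
\end{thm}

\begin{proof}
Fix a learner, and let $\nu$ be the law of $\rho_t$ under $\mathbb P_0$ for a
uniformly random round $t$. Take $\tau=T$. Parts 1 and 2 of
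Lemma~\ref{lem:width} give $D(\mu,T)\le4\sup_\rho\ell_\nu(\rho)$. Hence some
$\rho^*$ has $G:=\ell_\nu(\rho^*)\ge D(\mu,T)/5\ge16$. Let
\[
g=\frac{(S_\nu+I/T)^{-1}u_{\rho^*}}{4\sqrt{TG}},
\qquad\text{so that}\qquad
\|g\|^2+T\ip{g}{S_\nu g}=\frac1{16}.
\]
Then $P_g$ is $2$-smooth, and $m(\rho^*)=\Delta:=\frac14\sqrt{G/T}$. By
\eqref{eq:kl} and Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_g$ are
within total variation distance $1/4$.

Call round $t$ good if $m(\rho_t)\ge\Delta/2$. Since $\E_\nu m^2\le1/(16T)$,
the expected fraction of good rounds under $\mathbb P_0$ is at most
$4/G\le1/4$. Under $\mathbb P_g$ it is therefore at most $1/2$. Compared with
$\sup_\rho m(\rho)$, no round has negative regret, and every round that is not
good has regret at least $\Delta/2$. The total is at least
$T\Delta/4=\sqrt{TG}/16$.
\end{proof}

\begin{cor}\label{cor:gap}
Suppose $u$ takes values in $\{\pm1\}$. If there are finitely many distinct
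functions $u_\rho$, then $\Reg_2(T)=O(\sqrt T)$. Otherwise
$\Reg_2(T)=\Omega(T^{3/4})$.
\end{cor}

\begin{proof}
The first case is a bandit with finitely many arms. In the second, let
$N=\lfloor\sqrt T\rfloor$. Take $2^N$ distinct functions and an
inclusion-minimal set $X$ of instances that distinguishes them. Then
$|X|\ge N$, and for each $x\in X$ some two of the functions differ on $X$ only
at $x$. Let $\mu$ be uniform on $N$ points of $X$, and let $\nu$ choose one of
the corresponding $N$ pairs and then one of its members, uniformly. Since
$a\otimes a+b\otimes b\succeq\frac12(a-b)\otimes(a-b)$, we get
$S_\nu\succeq I/N^2$. Thus $D(\mu,T)\ge N/2$, and Theorem~\ref{thm:lower}
applies for large $T$.
\end{proof}

\section{Algorithms built from simple tests}\label{sec:tests}

We now bound the effective dimension, and with it the benchmark size, from the
branching structure of an algorithm.

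\begin{defn}\label{def:order}
A \emph{test} is a function $A:\Pi\times\cC\to\{0,1\}$. It has \emph{order}
$k\ge1$, with constant $c_0$, if at least one of the following holds.
\begin{enumerate}
\item For all $N$ and all $x_1,\dots,x_N$, the vector $(A(x_i,\rho))_{i\le N}$
takes at most $c_0N^k$ values as $\rho$ varies.
\item For all $N$ and all $\rho_1,\dots,\rho_N$, the vector
$(A(x,\rho_i))_{i\le N}$ takes at most $c_0N^k$ values as $x$ varies.
\end{enumerate}
\end{defn}

Any $N$ polynomials of bounded degree in $k$ variables have $O(N^k)$ sign
patterns~\cite{PR}. So a bounded-degree polynomial inequality in $k$ real
features of $x$ has order $k$, even if its coefficients are arbitrary functions
of $\rho$. The same holds with $x$ and $\rho$ exchanged. One algorithm may use
tests of both kinds. In this section and Appendix~\ref{app:tests}, constants
may depend on $k$ and $c_0$.

\begin{thm}\label{thm:tests}
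Suppose $u(x,\rho)=\sum_{j=1}^Ja_j(x)\,b_j(\rho)\,M_j(x,\rho)$, where
$|a_j|,|b_j|\le1$ and each $M_j$ is a product of at most $q$ tests of order
$k$, with $q\ge1$. Then $u$ has covering dimension $O(Jq\log(2Jq))$, and for
$\tau\ge3$,
\[
D(\tau)\le J^2(C\log\tau)^{3q}\,\tau^{k/(k+1)}.
\]
Consequently
\[
\Reg_\kappa(T)\le J^{O(1)}(\log\kappa T)^{O(q)}\cdot T\,(\kappa^k/T)^{1/(2k+2)},
\]
and $s(\epsilon)=\tilde O(\epsilon^{-2k/(k+1)})$ for fixed $J$ and $q$.
\end{thm}

\begin{proof}[Proof sketch]
We multiply in one test at a time. Chaining splits the new test into
logarithmically many layers. Layer $i$ partitions the parameters into about
$2^{ik}$ groups, and on each group it is supported on instances of measure about
$2^{-i}$. We apply the induction hypothesis inside each of these rectangles. At
the exponent $k/(k+1)$, the loss from the number of rectangles exactly cancels
the gain from their small measure. The full proof is in
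Appendix~\ref{app:tests}.
\end{proof}

A run of an algorithm may involve a number of tests that grows with the
instance size. When the tests are linear in $d$ parameters, only $d$ of them
need to be considered at once. This reduces the dependence on the instance size
and also weakens the smoothness assumption.

\begin{thm}\label{thm:linear}
Let $\cC\subseteq[-1,1]^d$, and let $A_1,\dots,A_K$ be tests of order $k$, with
$K\ge2$. Suppose that $A_i$ depends on $x$ only through a feature $\xi_i(x)$,
and that each $A_i(x,\cdot)$ is constant or is the indicator of an open or
closed halfspace. Suppose the learner earns and observes $u_t(\rho_t)$, where
\[
u_t(\rho)=\sum_{j=0}^d\rho[j]\;F_{t,j}\bigl(A_1(x_t,\rho),\dots,A_K(x_t,\rho)\bigr),
\qquad \rho[0]=1,
\]
and the adversary draws the functions $F_{t,j}:\{0,1\}^K\to[-1,1]$ jointly with
$x_t$. Finally, suppose that for every $I\subseteq[K]$ with $|I|\le d$, the law
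of $(\xi_i(x_t))_{i\in I}$ given the past is $\kappa$-smooth with respect to a
known distribution $\mu_I$. Then there is a learner with regret
\[
(K\log\kappa T)^{O(d)}\cdot T\,(\kappa^k/T)^{1/(2k+2)}.
\]
\end{thm}

\begin{proof}[Proof sketch]
Inclusion--exclusion for polyhedra writes $u_t$ as a combination of products of
at most $d$ tests. We regard a random one of these products as the instance,
and its coefficient as the multiplier $y_t$. The full proof is in
Appendix~\ref{app:tests}.
\end{proof}

These bounds are tight already for one test.

\begin{thm}\label{thm:half}
Let $k\ge1$ be an integer, let $\cC$ be the unit ball of $\R^k$, let $\mu$ be
uniform on $S^{k-1}\times[-2,2]$, and let
$u((\theta,b),\rho)=\sgn(\theta\cdot\rho-b)$. Then
$\Reg_2(\mu,T)\ge c\,T^{(2k+1)/(2k+2)}$. Moreover, for $\kappa\ge2$, every
learner has regret at least $c\,T\min\{1,(\kappa^k/T)^{1/(k+2)}\}$ against some
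$\kappa$-bounded adversary.
\end{thm}

\begin{proof}[Proof sketch]
We perturb the hyperplanes that pass near a hidden point. With a suitable
oscillating profile, their effects add up at that point and nearly cancel
elsewhere. The full proof is in Appendix~\ref{app:tests}.
\end{proof}

\section{Applications to algorithm selection and pricing}\label{sec:apps}

In this section, smoothness is with respect to the uniform distribution on a
unit cube, and it is required in each round given the past.

\medskip\noindent\textbf{Greedy algorithms.}
An instance has $n\ge2$ items. Item $i$ has attributes $a_i\in[0,1]^\beta$ and
a discrete state $z_i$, such as its current degree, which takes at most $n$
values. For $\rho\in[-1,1]^d$ its score is
$\sum_{j=1}^d\rho[j]\,\phi_j(a_i,z_i)$, where each $\phi_j(\cdot,z)$ is a known
polynomial of bounded degree. The algorithm repeatedly selects the feasible
item of highest score, breaking ties by index. Feasibility, the states, and the
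final objective value in $[0,H]$ may depend in any way on the instance and the
items selected so far.

\begin{cor}\label{cor:greedy}
Suppose the attributes of any set of at most $2d$ items are jointly
$\kappa$-smooth. Observing only the objective value, a learner can achieve
regret
\[
H\,(n\log\kappa T)^{O(d)}\cdot T\,(\kappa^{2\beta}/T)^{1/(4\beta+2)},
\]
where the constant depends on $\beta$ and the degree.
\end{cor}

\begin{proof}
Given the instance, the run is determined by at most $n^4$ tests, each asking
whether item $i$ in state $z$ beats item $i'$ in state $z'$. Such a test is a
halfspace in $\rho$ and a polynomial inequality in $(a_i,a_{i'})$, so it has
order $2\beta$. Apply Theorem~\ref{thm:linear}.
\end{proof}

For knapsack, the attributes are value and size, and the exponent of $T$ is
$9/10$. For maximum weight independent set, consider scores
$w_i\sum_j\rho[j]\,\phi_j(\deg i)$, where $w_i>0$ is the weight of vertex $i$
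and the $\phi_j$ are arbitrary. Each test is then a linear inequality in the
single feature $w_i/w_{i'}$. It has order one, so the exponent is $3/4$.

\medskip\noindent\textbf{Posted prices.}
A seller posts prices $\rho\in[0,1]^m$ for $m$ items. Then $n$ buyers with
values $v_j(b)\in[0,1]$ and $v_j(\emptyset)=0$ take turns buying a
utility-maximizing bundle of the remaining items. Ties are broken by a fixed
order on bundles.

\begin{cor}\label{cor:prices}
Suppose any set of at most $2m$ of the values $v_j(b)$, $b\ne\emptyset$, is
jointly $\kappa$-smooth. For revenue or for welfare, observing only that
objective, a learner can achieve regret
$(n2^m\log\kappa T)^{O(m)}\,\kappa^{1/4}T^{3/4}$.
\end{cor}

\begin{proof}
The allocation is determined by at most $n4^m$ tests, which compare
$v_j(b)-v_j(b')$ with $\sum_{i\in b}\rho[i]-\sum_{i\in b'}\rho[i]$. These are
halfspaces in $\rho$ and have order one. Given the allocation, welfare is a
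constant in $[0,n]$, and revenue is linear in $\rho$ with coefficients in
$\{0,1\}$. Rescale and apply Theorem~\ref{thm:linear}.
\end{proof}

\section{Conclusion}

With full information, every algorithm family of finite pseudo-dimension has
the same regret exponent on smoothed instances. With bandit feedback the
exponent varies, and it is determined by how well a population of instances can
be compressed into a benchmark. For algorithms built from simple comparisons,
it is bounded in terms of those comparisons alone. Two questions remain. Is
there an equally explicit characterization for bounded densities? And is the
benchmark exponent of a product of arbitrary tests at most the largest exponent
of its factors?

\begin{thebibliography}{99}\small
\bibitem{BDP} M.-F. Balcan, T. Dick, and W. Pegden. Semi-bandit optimization in
the dispersed setting. In \emph{UAI}, 2020.
\bibitem{BDV} M.-F. Balcan, T. Dick, and E. Vitercik. Dispersion for data-driven
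algorithm design, online learning, and private optimization. In \emph{FOCS},
2018. arXiv:1711.03091.
\bibitem{BSR} M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and
private learnability under distributional constraints via generalized
smoothness. arXiv:2602.20585, 2026.
\bibitem{BDGR} A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online
learning is as easy as statistical learning. In \emph{COLT}, 2022.
\bibitem{BP} A. Block and Y. Polyanskiy. The sample complexity of approximate
rejection sampling with applications to smoothed online learning. In
\emph{COLT}, 2023.
\bibitem{CLM1} M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity
of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms.
arXiv:2602.10868, 2026.
\bibitem{CLM2} M. Castiglioni, A. Lunghi, and A. Marchesi. Optimal regret for
profit maximization in bilateral trade. arXiv:2611.09558, 2026.
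\bibitem{CK} V. Cohen-Addad and V. Kanade. Online optimization of smoothed
piecewise constant functions. In \emph{AISTATS}, 2017.
\bibitem{Dud} R. M. Dudley. Central limit theorems for empirical measures.
\emph{Annals of Probability}, 1978.
\bibitem{FRSS} D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the
complexity of adversarial decision making. In \emph{NeurIPS}, 2022.
\bibitem{GR} R. Gupta and T. Roughgarden. A PAC approach to application-specific
algorithm selection. \emph{SIAM Journal on Computing}, 2017.
\bibitem{HRS} N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis
with adaptive adversaries. In \emph{FOCS}, 2021.
\bibitem{Hau} D. Haussler. Decision theoretic generalizations of the PAC model
for neural net and other learning applications. \emph{Information and
Computation}, 1992.
\bibitem{Iwa} S. Iwazaki. Nearly optimal algorithms for adversarial kernelized
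bandits. arXiv:2605.10299, 2026.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum
problems. \emph{Canadian Journal of Mathematics}, 1960.
\bibitem{KSU} R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in
metric spaces. In \emph{STOC}, 2008.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by
walking on the edges. \emph{SIAM Journal on Computing}, 2015.
\bibitem{Mat93} J. Matou\v{s}ek. Range searching with efficient hierarchical
cuttings. \emph{Discrete \& Computational Geometry}, 1993.
\bibitem{Mat} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{MNT} J. Matou\v{s}ek, A. Nikolov, and K. Talwar. Factorization norms
and hereditary discrepancy. \emph{International Mathematics Research Notices},
2020.
\bibitem{MWW} J. Matou\v{s}ek, E. Welzl, and L. Wernisch. Discrepancy and
approximations for bounded VC-dimension. \emph{Combinatorica}, 1993.
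\bibitem{NW} D. Q. Naiman and H. P. Wynn. Abstract tubes, improved
inclusion-exclusion identities and inequalities and importance sampling.
\emph{Annals of Statistics}, 1997.
\bibitem{PT} J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel
density estimates. \emph{Discrete \& Computational Geometry}, 2020.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set
of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 1993.
\bibitem{RST} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning:
Stochastic, constrained, and smoothed adversaries. In \emph{NeurIPS}, 2011.
\bibitem{SLM} M. Soare, A. Lazaric, and R. Munos. Best-arm identification in
linear bandits. In \emph{NeurIPS}, 2014.
\bibitem{ZQSJ} Y.-J. Zhang, H. Qiu, J. Scarlett, and K. Jamieson. Near-optimal
regret in adversarial kernel bandits. arXiv:2605.26585, 2026.
\end{thebibliography}

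\appendix

\section{Proofs for benchmark size (Section~\ref{sec:bench})}\label{app:bench}

We use the partial coloring lemma in the following form. It is obtained
from~\cite{LM} by starting at the origin and letting the rounding tolerance
tend to zero.

\begin{lem}[Lovett and Meka~\cite{LM}]\label{lem:LM}
Let $v_1,\dots,v_r\in\R^N$, and let $c_1,\dots,c_r\ge0$ satisfy
$\sum_ie^{-c_i^2/16}\le N/16$. Then there is $z\in[-1,1]^N$, with at least $N/2$
coordinates in $\{\pm1\}$, such that $|z\cdot v_i|\le c_i\|v_i\|_2$ for all $i$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\emph{Small benchmarks imply small effective dimension.}
Let $s=s(\epsilon)$. Since $D(\tau)\le\tau$, we may assume $s\le\tau$. Fix
$\mu$. Let $j=\lceil C_1s\log\tau\rceil$ for a large constant $C_1$, and let
$\delta=4\epsilon\sqrt j$. Choose $\rho_1,\rho_2,\dots$ one at a time so that
each $u_{\rho_i}$ is at distance more than $\delta$ from the span of its
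predecessors. If this process stops before $j$ parameters are chosen, then
part 1 of Lemma~\ref{lem:width} gives $D(\mu,\tau)\le j+\tau\delta^2=17j$, as
required.

Suppose instead that it yields $\rho_1,\dots,\rho_j$. Their Gram determinant is
at least $\delta^{2j}$. Replace $\mu$ by a distribution with at most $2j^2$
atoms and the same Gram matrix, and consider the ellipsoid
\[
\mathcal E=\bigl\{(\ip{g}{u_{\rho_1}},\dots,\ip{g}{u_{\rho_j}}):\|g\|\le1\bigr\}
\subset\R^j .
\]
Its volume is the square root of the Gram determinant times the volume of the
unit ball. The unit ball contains a cube of side $2/\sqrt j$, so $\mathcal E$
has volume at least $(8\epsilon)^j$.

Now let $\|g\|\le1$. Then $\|g\|_1\le1$, so the signed measure $g\mu$ equals
$a_+P_+-a_-P_-$, where $P_\pm$ are distributions on the support of $\mu$ and
$a_\pm\ge0$ have sum at most one. Replacing $P_\pm$ by $\epsilon$-benchmarks
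changes each coordinate by at most $\epsilon$. It leaves a signed measure with
at most $2s$ atoms, whose weights lie in $[-1,1]$. Rounding these weights
toward zero to multiples of $\epsilon/(2s)$ changes each coordinate by at most
another $\epsilon$. Hence $\mathcal E$ is covered by at most
$(2j^2\cdot5s/\epsilon)^{2s}$ cubes of side $4\epsilon$. Comparing volumes,
\[
j\le2s\log_2(10j^2s/\epsilon)\le2s\log_2(10j^2\tau^{3/2}).
\]
Since $s\le\tau$, the right side is $O(s\log\tau+s\log C_1)$. This contradicts
the choice of $j$ when $C_1$ is large.

\medskip\noindent\emph{Small effective dimension implies small benchmarks.}
Let $D=D(\tau)$ and fix $P$. By sampling, $P$ has an $(\epsilon/4)$-benchmark
$P_0$ with $N_0=O(V\tau)$ atoms. Take a net $\cC_0$ of radius
$\epsilon/(4\sqrt{N_0})$ for the uniform distribution on these atoms. Every
$u_\rho$ is then within $\epsilon/4$, at every atom, of some member of the net.
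The number $L=1+\ln|\cC_0|$ is $O(V\log(V\tau))$. It suffices to find a
distribution on $O((1+D)L)$ of the atoms that matches $P_0$ to within
$\epsilon/4$ on $\cC_0$.

We start from $P_0$ and remove atoms in stages. Suppose the current
distribution $Q$ has $N>N_1:=C_2(1+D)L$ atoms, where $C_2\ge64$. Let $X$ be the
set of atoms of weight at most $2/N$, so that $|X|\ge N/2$. Apply parts 3 and 2
of Lemma~\ref{lem:width} with $\mu$ uniform on $X$. This gives a space $E$ of
functions on $X$, of dimension at most $2D$, and decompositions
$u_\rho=e_\rho+r_\rho$ for $\rho\in\cC_0$ with $e_\rho\in E$ and
$\|r_\rho\|^2\le2D\epsilon^2$. The vector $v_\rho=(Q(x)r_\rho(x))_{x\in X}$
therefore has Euclidean norm at most $\epsilon\sqrt{8D/N}$.

Apply Lemma~\ref{lem:LM} in $\R^X$. Give each $v_\rho$ the threshold
$4\sqrt L$. Give the threshold zero to the vectors $(Q(x)e(x))_{x\in X}$, where
$e$ ranges over a basis of $E$ and the constant function $1$. The hypothesis
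holds because $2D+2\le|X|/16$. After negating $z$ if necessary, at least
$|X|/4\ge N/8$ of its coordinates equal $-1$.

Multiply $Q(x)$ by $1+z(x)$ for each $x\in X$. The result is a probability
distribution with at most $7N/8$ atoms. For each $\rho\in\cC_0$, the average of
$u_\rho$ changes by $|z\cdot v_\rho|\le4\epsilon\sqrt{8DL/N}$. Repeat until at
most $N_1$ atoms remain. The values of $N$ decrease geometrically and all
exceed $N_1$, so the total change is $O(\epsilon\sqrt{DL/N_1})$. This is at
most $\epsilon/4$ when $C_2$ is large.
\end{proof}

\section{Proofs for online optimization (Section~\ref{sec:online})}
\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recall that $m_t(\rho)=\ip{g_t}{u_\rho}$ with $\|g_t\|^2\le\kappa$. Let $\cC_0$
be a net of radius $1/(T\sqrt\kappa)$. Restricting the comparator to $\cC_0$
costs at most one in regret. We work in the span of
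$\{u_\rho:\rho\in\cC_0\}$ and project $g_t$ onto it. Set
\[
\tau=\kappa T,\quad D=1+D(\mu,\tau),\quad L=1+\ln|\cC_0|,\quad
\gamma=\sqrt{DL/T},\quad \eta=\gamma/(2D).
\]
Then $L=O(V\log(\kappa T))$. We may assume $\gamma\le1/2$, since otherwise the
trivial bound $2T$ suffices. Let $\nu_*$ be the distribution from part 3 of
Lemma~\ref{lem:width}.

\medskip\noindent\emph{Algorithm.}
In round $t$, let $q_t(\rho)\propto\exp(\eta\sum_{i<t}z_i(\rho))$ on $\cC_0$,
and draw $\rho_t$ from $\nu_t=(1-\gamma)q_t+\gamma\nu_*$. With
$\Lambda_t=S_{\nu_t}+I/\tau$, define
\[
\hat m_t(\rho)=o_t\ip{u_\rho}{\Lambda_t^{-1}u_{\rho_t}},\qquad
b_t(\rho)=\sqrt{\ell_{\nu_t}(\rho)/T},\qquad z_t=\hat m_t+b_t .
\]

\medskip\noindent\emph{Range.}
Since $\Lambda_t\succeq\gamma(S_{\nu_*}+I/\tau)$, we have
$\ell_{\nu_t}\le D/\gamma$ on $\cC_0$. Hence $|\hat m_t|\le D/\gamma$ by
Cauchy--Schwarz, and also $b_t\le D/\gamma$. So $|\eta z_t|\le1$.

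\medskip\noindent\emph{Bias.}
Let $\mathbb E_t$ denote expectation given the past. We have
$\mathbb E_t\hat m_t(\rho)=\ip{u_\rho}{\Lambda_t^{-1}S_{\nu_t}g_t}$, so
\[
|\mathbb E_t\hat m_t(\rho)-m_t(\rho)|
=\tfrac1\tau|\ip{u_\rho}{\Lambda_t^{-1}g_t}|
\le\tfrac1\tau\sqrt{\ell_{\nu_t}(\rho)}\sqrt{\tau\kappa}=b_t(\rho).
\]
Thus $m_t\le\mathbb E_tz_t\le m_t+2b_t$.

\medskip\noindent\emph{Second moments.}
Write $q_t(f)=\sum_\rho q_t(\rho)f(\rho)$. Since $q_t\le2\nu_t$,
\[
q_t(b_t^2)\le\tfrac2T\tr(S_{\nu_t}\Lambda_t^{-1})\le\tfrac{2D}T,
\qquad
\mathbb E_t\,q_t(\hat m_t^2)\le2\tr\bigl((S_{\nu_t}\Lambda_t^{-1})^2\bigr)\le2D.
\]
It follows that $\mathbb E_t\,q_t(z_t^2)\le8D$.

\medskip\noindent\emph{Regret.}
The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives the usual bound for
exponential weights: for every $\rho\in\cC_0$,
\[
\sum_tz_t(\rho)-\sum_tq_t(z_t)\le L/\eta+\eta\sum_tq_t(z_t^2).
\]
Take expectations and use the bias bound, together with
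$q_t(m_t)-\nu_t(m_t)\le2\gamma$. The regret is at most
\[
1+L/\eta+8\eta DT+2\sqrt{2DT}+2\gamma T=O(\sqrt{TDL}).\qedhere
\]
\end{proof}

\section{Proofs for algorithms built from tests (Section~\ref{sec:tests})}
\label{app:tests}

\subsection{Products of tests}

Let $\mu$ and $\nu$ be finitely supported. For $M:\Pi\times\cC\to\R$, let
$\tilde M$ be the matrix whose $(\rho,x)$ entry is
$\sqrt{\nu(\rho)\mu(x)}\,M(x,\rho)$. Define
\[
\ed_\tau(M)=\tr f(\tau\tilde M^\top\tilde M),\qquad f(a)=a/(1+a).
\]
Then $D(\tau)$ is the supremum of $\ed_\tau(u)$ over $\mu$ and $\nu$. The
quantity $\ed_\tau(M)$ is an increasing function of the singular values of
$\tilde M$. It is therefore unchanged when instances and parameters exchange
roles. It does not increase when $M$ is multiplied by a function of $x$ alone,
or of $\rho$ alone, with values in $[-1,1]$. Also
$\ed_\tau(M)\le\tau\E_{\mu\times\nu}M^2$.

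\begin{lem}\label{lem:sum}
We have $\ed_\tau(\sum_{j=1}^JM_j)\le J\sum_j\ed_\tau(M_j)$. If the $M_j$ are
supported on disjoint sets of parameters, the factor $J$ can be omitted.
\end{lem}

\begin{proof}
For positive semidefinite $X$ and $Y$,
\[
\tr f(X+Y)=\tr X(I+X+Y)^{-1}+\tr Y(I+X+Y)^{-1}\le\tr f(X)+\tr f(Y).
\]
Let $M=\sum_jM_j$. With disjoint supports,
$\tilde M^\top\tilde M=\sum_j\tilde M_j^\top\tilde M_j$. In general,
$\tilde M^\top\tilde M\preceq J\sum_j\tilde M_j^\top\tilde M_j$, and we use that
$\tr f$ is monotone and $f(Ja)\le Jf(a)$.
\end{proof}

\begin{lem}[Dudley~\cite{Dud}]\label{lem:pack}
Suppose a test $A$ satisfies condition 1 of Definition~\ref{def:order}. Let the
distance between $\rho$ and $\rho'$ be $\mu\{x:A(x,\rho)\ne A(x,\rho')\}$. For
$\delta\in(0,1]$, any set of parameters with pairwise distances above $\delta$
has size at most $C(\delta^{-1}\log(2/\delta))^k$.
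\end{lem}

\begin{proof}
Given $N\ge2$ such parameters, $\lceil2\delta^{-1}\ln N\rceil$ samples from
$\mu$ distinguish all pairs with positive probability. Hence
$N\le c_0\lceil2\delta^{-1}\ln N\rceil^k$, and we solve for $N$.
\end{proof}

\begin{lem}\label{lem:product}
Let $L\ge1$ be an integer and let $\alpha=k/(k+1)$. If $M$ is a product of $q$
tests of order $k$, then $\ed_\tau(M)\le(CL^3)^q\tau^\alpha$ for all finitely
supported $\mu,\nu$ and all $0<\tau\le2^L$.
\end{lem}

\begin{proof}
We use induction on $q$. For $q=0$ we have
$\ed_\tau(1)=\tau/(1+\tau)\le\tau^\alpha$. Suppose $M$ satisfies the bound
$B\tau^\alpha$, with $B\ge1$, and let $A$ be a further test. Exchanging the
roles of instances and parameters if needed, we may assume that $A$ satisfies
condition 1. We may also assume $\tau>1$, since otherwise
$\ed_\tau(AM)\le\tau\le\tau^\alpha$.

For $0\le i\le L$, let $\mathcal N_i$ be a maximal subset of the support of
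$\nu$ with pairwise distances above $2^{-i}$. By Lemma~\ref{lem:pack},
$|\mathcal N_i|\le C(L2^i)^k$. Let $\pi_L(\rho)\in\mathcal N_L$ be within
$2^{-L}$ of $\rho$. For $i=L,\dots,1$, let
$\pi_{i-1}(\rho)\in\mathcal N_{i-1}$ be within $2^{1-i}$ of $\pi_i(\rho)$,
chosen as a function of $\pi_i(\rho)$. Then $A=\Delta_0+\dots+\Delta_L+R$,
where
\begin{align*}
\Delta_0(x,\rho)&=A(x,\pi_0(\rho)),\\
\Delta_i(x,\rho)&=A(x,\pi_i(\rho))-A(x,\pi_{i-1}(\rho))\qquad(1\le i\le L),\\
R(x,\rho)&=A(x,\rho)-A(x,\pi_L(\rho)).
\end{align*}
The remainder satisfies $\ed_\tau(RM)\le\tau2^{-L}\le1\le B\tau^\alpha$.

Fix $i$, and partition the support of $\nu$ into groups $G$ according to the
value of $\pi_i$. On a group $G$, the function $\Delta_i$ depends on $x$ alone.
It takes values in $\{0,\pm1\}$ and is supported on a set $X_G$ with
$\mu(X_G)\le2^{1-i}$. We discard groups with $\mu(X_G)=0$. The $G\times X_G$
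block of $\tilde M$ equals $\sqrt{\nu(G)\mu(X_G)}$ times the matrix of $M$
under the conditional distributions on $G$ and $X_G$. We can therefore apply
the induction hypothesis to that block at the scale $\tau\nu(G)\mu(X_G)$. By
Lemma~\ref{lem:sum} and H\"older's inequality,
\[
\ed_\tau(\Delta_iM)
\le\sum_GB\bigl(\tau\,\nu(G)\,2^{1-i}\bigr)^\alpha
\le B\tau^\alpha\,2^{(1-i)\alpha}\,|\mathcal N_i|^{1-\alpha}
\le CLB\tau^\alpha .
\]
The last step uses $k(1-\alpha)=\alpha$. Applying Lemma~\ref{lem:sum} to the
$L+2$ summands gives $\ed_\tau(AM)\le CL^3B\tau^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
The bound on $D(\tau)$ follows from Lemmas~\ref{lem:sum}
and~\ref{lem:product} with $L=\lceil\log_2\tau\rceil$.

For a test of order $k$, either the class $\{A(\cdot,\rho)\}$ or its dual has
bounded VC dimension. A class has VC dimension less than $2^{v+1}$ if its dual
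has VC dimension $v$, so in both cases the class has covering dimension $O(1)$.
Partition $\cC$ so that, within each part, every test varies by at most
$\delta/(2Jq)$ in $L_2(\mu)$ and every $b_j$ varies by at most $\delta/(2J)$.
This takes $(CJq/\delta)^{O(Jq)}$ parts, and $u_\rho$ varies by at most $\delta$
within each. So $u$ has covering dimension $O(Jq\log(2Jq))$. The remaining
claims follow from Theorems~\ref{thm:upper} and~\ref{thm:equiv}.
\end{proof}

\subsection{Tests that are linear in the parameters}

The next lemma rests on an inclusion--exclusion identity of Naiman and
Wynn~\cite{NW}, whose short proof we include.

\begin{lem}\label{lem:expand}
Let each of $h_1,\dots,h_K:\R^d\to\{0,1\}$ be constant or the indicator of an
open or closed halfspace. For every $F:\{0,1\}^K\to[-1,1]$ there are
coefficients with $|a_I|\le(K+1)^{2d}$ such that
\[
F(h_1(\rho),\dots,h_K(\rho))=\sum_{|I|\le d}a_I\prod_{i\in I}h_i(\rho)
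\qquad\text{for all }\rho\in\R^d.
\]
\end{lem}

\begin{proof}
Let $Z$ contain one point for each pattern $(h_i(\rho))_{i\le K}$ that occurs.
It suffices to prove the identity on $Z$. Choose hyperplanes $H_1,\dots,H_K$
that avoid $Z$ and split it as $h_1,\dots,h_K$ do. By perturbing their offsets,
we ensure that no $d+1$ of them have a common point. They form at most
$(K+1)^d$ cells, so $|Z|\le(K+1)^d$.

Fix a pattern that occurs. Let $P$ be its closed cell, intersected with a
closed ball containing $Z$. Let $\bar h_i\in\{h_i,1-h_i\}$ indicate
disagreement with the pattern in coordinate $i$. Let $\mathcal F$ consist of
the sets $I$ for which $P\cap\bigcap_{i\in I}H_i$ is nonempty. Every such set
has size at most $d$. We claim that for $z\in Z$,
\begin{equation}\label{eq:ie}
\mathbf 1\{z\in P\}=\sum_{I\in\mathcal F}(-1)^{|I|}\prod_{i\in I}\bar h_i(z).
\end{equation}

If $z\in P$, only $I=\emptyset$ contributes. Otherwise the set
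$W=\{i:\bar h_i(z)=1\}$ is nonempty. The points at which rays from $z$ first
meet $P$ are exactly the points of $\bigcup_{i\in W}(P\cap H_i)$. Project from
$z$ onto one of the hyperplanes indexed by $W$. This maps the union bijectively
onto the image of $P$, and it maps compact convex subsets of $P$ to compact
convex sets. The Euler characteristic is additive on finite unions of compact
convex sets, and equals one on each nonempty compact convex set. Hence
$\sum(-1)^{|I|-1}=1$, where the sum is over nonempty $I\subseteq W$ in
$\mathcal F$. So the right side of \eqref{eq:ie} vanishes, as claimed.

Multiply \eqref{eq:ie} by the value of $F$ on the pattern and sum over
patterns. There are at most $(K+1)^{2d}$ terms. After expansion, each
contributes at most one in absolute value to the coefficient of any monomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:expand},
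\[
u_t(\rho)=\sum_{j=0}^d\ \sum_{|I|\le d}a_{t,j,I}\;\rho[j]\prod_{i\in I}A_i(x_t,\rho),
\qquad |a_{t,j,I}|\le B:=(K+1)^{2d}.
\]
Let $J\le(d+1)(K+1)^d$ be the number of pairs $(j,I)$. Define a new problem
whose instances are triples $x'=(j,I,(\xi_i)_{i\in I})$, with utility
$u'(x',\rho)=\rho[j]\prod_{i\in I}A_i(\xi_i,\rho)$. Under its reference
distribution, $(j,I)$ is uniform and the features have law $\mu_I$. Extend each
test by zero to the triples that do not contain its feature, which increases
$c_0$ by at most one. Then $u'$ has the form required by
Theorem~\ref{thm:tests}, with $J$ terms and $q=d$.

Consider the adversary that draws $(j,I)$ uniformly and independently of
everything else, and then plays $x'_t=(j,I,(\xi_i(x_t))_{i\in I})$ with
$y_t=a_{t,j,I}/B$. It is $\kappa$-smooth. Given the past, its expected utility
at $\rho$ equals the expectation of $u_t(\rho)/(JB)$. Therefore
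$o_t=u_t(\rho_t)/(JB)\in[-1,1]$ is a valid observation for the new problem. Run
the learner of Theorem~\ref{thm:tests} on these observations, and multiply its
regret by $JB$.
\end{proof}

\subsection{Lower bound for halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\emph{A localized profile.}
Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)>0$,
$|\psi'|\le1$, and $\int a^i\psi(a)\,da=0$ for $0\le i<k$. For $z\in\R^k$, let
$\Psi(z)=\E_\theta\psi(\theta\cdot z)$, so that $\Psi(0)=\psi(0)$. We claim that
$|\Psi(z)|\le C(1+|z|)^{-k-1}$. For $k=1$, the function $\Psi$ has compact
support. For $k\ge2$, the first coordinate of $\theta$ has a density $p$ that is
smooth on $[-\frac12,\frac12]$. For $|z|\ge2$,
\[
\Psi(z)=|z|^{-1}\int_{-1}^1\psi(a)\,p(a/|z|)\,da=O(|z|^{-k-1}),
\]
because the Taylor terms of $p$ of degree below $k$ integrate to zero. Fix
$r\ge1$ such that $\Psi(z)\le\Psi(0)/2$ whenever $|z|\ge r$.

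\medskip\noindent\emph{The adversaries.}
Let $w>0$ be smaller than a suitable constant, and let $h>0$ satisfy $hw\le1$.
Choose $N\ge\max\{4,cw^{-k}\}$ points $z_1,\dots,z_N$ in the unit ball with
pairwise distances above $2rw$. Let
\[
g_i(\theta,b)=h\,\psi'\bigl((b-\theta\cdot z_i)/w\bigr).
\]
Then $\|g_i\|_1\le hw/2$, $\|g_i\|^2\le h^2w/2$, and $\|g_i\|_\infty\le h$.
Integrating over $b$ shows that the expected utility under $P_{g_i}$ is
\[
m_i(\rho)=\frac{hw}2\,\Psi\Bigl(\frac{\rho-z_i}w\Bigr).
\]
The decay of $\Psi$ and the separation of the points give
$\sum_im_i(\rho)^2\le Ch^2w^2$ for every $\rho$.

\medskip\noindent\emph{Regret.}
By \eqref{eq:kl}, the average over $i$ of
$\mathrm{KL}(\mathbb P_0\|\mathbb P_{g_i})$ is at most $CTh^2w^{k+2}$. Suppose
this is at most $1/8$. Then the average total variation distance is at most
$1/4$. The balls $B(z_i,rw)$ are disjoint, so under $\mathbb P_0$ the expected
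fraction of rounds spent in the $i$th ball averages at most $1/N\le1/4$. Hence
for some $i$, the expected fraction under $\mathbb P_{g_i}$ is at most $1/2$.
By the choice of $r$, the regret against $P_{g_i}$ is then at least
$Thw\,\Psi(0)/8$.

\medskip\noindent\emph{Parameter setting.}
Let $c_1$ be a small constant. For the first claim, take
$w=c_1T^{-1/(k+1)}$ and $h=w^{-1/2}$. Then $P_{g_i}$ is $2$-smooth, and
$hw=\Omega(T^{-1/(2k+2)})$. For the second, take $h=\kappa/2$ and
$w=c_1\min\{1/\kappa,(\kappa^2T)^{-1/(k+2)}\}$. Then the density is at most
$1+h\le\kappa$, and $hw=\Omega(\min\{1,(\kappa^k/T)^{1/(k+2)}\})$. In both
cases $hw\le1$ and $CTh^2w^{k+2}\le1/8$ when $c_1$ is small enough.
\end{proof}

\end{document}
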